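# THE EFFECT OF SPECIALIZATION ON DIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Producer-Consumer Model (PCM) assumes that each user of a directed social network writes on a single topic. We ask what this incentive does to the network. We compare an expert, whose one topic is drawn in proportion to her interests, with a generalist, who divides her output in those proportions. The two have the same expected audience. Our results hold to leading order in large networks with a fixed number of topics and bounded i.i.d. interest vectors.

Suppose the prior on interests is exchangeable, as in PCM, or lies in a class containing all Dirichlet distributions. We prove that turning any one generalist into an expert never makes any fixed pattern of links rarer. For every prior under which a user's total interest is independent of its allocation, an expert population produces each three-node pattern at least as often as a generalist population. This fails on four nodes.

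We also give a check of the single-topic assumption. Suppose topics have distinct audiences, and purity is independent of interests and output. Suppose further that total interest is constant, or that purity is constant and the prior is in one of the two classes above. Then two triads have equal normalized frequencies exactly when all users are experts of maximal purity. Both frequencies can be estimated consistently, without fitting topics, when in-degrees diverge and are at most the square root of the network size.

*Key words and phrases.* Directed networks, mixed membership, network motifs, correlation inequalities.

## 1. Introduction.

A Twitter user may read about many topics and yet write about one. Chakrabarti (2017) argues that she has an incentive to do so, since followers go to perceived experts. His Producer-Consumer Model (PCM) therefore gives each user a vector of consumption interests and a single production topic. To connect the two, he draws the topic in proportion to the interests.

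The single topic reduces the number of parameters, but it is also a claim about behavior. Suppose the same users kept their interests and their popularity, and wrote about everything they read. *How would the network change? Could we tell, from the links alone, which of the two networks we were looking at?*

Individual links are of no help, since the expected audience of each user is the same in both cases. The difference lies in how her followers resemble each other. Those who follow an expert were attracted by one topic, while those who follow a generalist may have come for different reasons. This suggests that specialization creates clustering. However, a pattern of links can also require one user to please followers with opposite tastes, and a generalist is better at that. We give conditions under which the first effect wins for every pattern, and show that it does not always win.

### 1.1. *Our contributions.*

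All results concern leading-order pattern probabilities, under the assumptions of Section 3.

*All patterns*: If the prior is exchangeable, or if interests are allocated to topics independently, then no pattern becomes rarer when any one user specializes (Theorem 4.2). The first class contains the prior of PCM. The second contains all Dirichlet priors, so topics may have unequal sizes. For nondegenerate exchangeable priors, we find exactly which patterns are unaffected (Theorem 4.3).

*All priors*: If total interest is independent of its allocation, then experts produce every three-node pattern at least as often as generalists, whatever the prior (Theorem 4.4). A four-node pattern shows that this is sharp. For two topics of equal size and constant total interest, exchangeability is necessary for the result on all patterns (Theorem 4.5).

*Checking the incentive*: Suppose $u$ follows both $v$ and $w$. Among experts of maximal purity, $v$ is then as likely to follow $w$ as to follow $u$ back, after adjusting for popularity. Under the conditions listed in the abstract, any other behavior favors following back (Theorem 4.6), and the gap can be estimated from two counts (Theorem 4.7).

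*Higher-order effects*: Chakrabarti (2017) proves reciprocity and leaves higher-order effects open. For the two classes of priors above, we prove a closure inequality for patterns of every size, including transitivity (Theorem 4.8).

Section 2 discusses earlier work, and Section 3 sets up the comparison. Section 4 states the results, Section 5 works through examples, and Section 6 concludes. The proofs are in the Supplementary Material at the end.

## 2. Related work.

Our generalist is a degree-corrected mixed-membership node, in the spirit of Airoldi et al. (2008). Jagadeesan, Garg and Steinhardt (2022) ask when content producers specialize in equilibrium. We study the consequences of that choice for the link structure.

Small subgraphs are a standard description of directed networks [Milo et al. (2002)], and Romero and Kleinberg (2010) document transitive closure on Twitter. The closest model-based work is that of Bloznelis and Leskelä (2016), where users demand and supply attributes. They compute closure coefficients for two patterns, and find that transitivity depends on the correlation between supply and demand. Rybarczyk and Serafin (2026) study general subgraph probabilities in undirected random intersection graphs. We hold expected supply and demand fixed, vary only the concentration of supply, and compare all patterns. We know of no earlier comparison of this kind.

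Subgraph counts have been used to fit network models [Bickel, Chen and Levina (2011)], to test for communities [Gao and Lafferty (2017), Jin, Ke and Luo (2021)], and to test for reciprocity [Feng et al. (2026)]. Our check addresses a different hypothesis, since topics and reciprocity are present under both alternatives.

Two ideas in our proofs are borrowed. The first is to freeze everything except the contrast between two labels, as in Wolff (1989). Csikvári and Lin (2017) use it to prove a correlation inequality for colorings of bipartite graphs, which is a special case of Theorem 4.8. Their result implies Sidorenko's inequality for complete host graphs; for general hosts, that inequality has recently been refuted [OpenAI (2026)]. The second idea is to expand into monomials with nonnegative means, as in Griffiths (1967) and Ginibre (1970). Here we apply these ideas to the difference between two production rules, and to topics of unequal sizes.

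## 3. Modeling experts and generalists.

### 3.1. *Model specification.*

There are $N$ users and a fixed number $K\ge2$ of topics. We write $u\to v$, or $A_{uv}=1$, when $u$ follows $v$.

*Consumption interests*: The vectors $\theta_u\in[0,\infty)^K\setminus\{0\}$ are drawn independently from a prior with bounded support. The *size* of topic $t$ is $\mu_t=E\theta_{ut}>0$. A common rescaling has no effect below, so we take $\sum_t\mu_t=1$. We call $s_u=\sum_t\theta_{ut}$ the *attention* of $u$, and $\pi_u=\theta_u/s_u$ her *profile*. Thus, constant attention means $s_u=1$.

*Production*: User $v$ divides her output according to a random probability vector $\rho_v$, with $E[\rho_v\mid\theta_v]=\pi_v$. The pairs $(\theta_v,\rho_v)$ are independent across users. A *generalist* has $\rho_v=\pi_v$. An *expert* puts all her weight on one topic, which is then drawn from $\pi_v$.

*Popularity and purity*: User $v$ has a nonrandom popularity $n_v$ and a purity $\beta_v\in(0,1]$. She makes $n_v$ independent draws from

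$$\eta_v(u)=\frac{1-\beta_v}{N}+\beta_v\sum_t\rho_{vt}\frac{\theta_{ut}}{N_t},\qquad N_t=\sum_u\theta_{ut},\tag{3.1}$$

where $0/0=0$. The distinct users drawn form her set of followers $I_v$.

When everyone is an expert, this is PCM with the production rule of its equation (4.3), and $\beta_v$ is the PCM purity as a fraction of its maximum. Note that $E[\eta_v(u)\mid\theta_1,\dots,\theta_N]$ is the same for all production rules.

*Patterns*: A pattern $H$ is a directed graph on a fixed set of users, without loops or repeated links. Its *cycles* are taken without regard to direction, and a reciprocal pair counts as a directed cycle of length two. Define

$$f_u(t)=\frac{\theta_{ut}}{\mu_t},\qquad\phi_{uv}(t)=1-\beta_v+\beta_vf_u(t),\qquad W_{uv}=\sum_t\rho_{vt}\phi_{uv}(t).$$

The *lift* of $H$ is

$$L(H)=E\prod_{(u\to v)\in H}W_{uv}.$$

It measures how common $H$ is, relative to a network with the same popularities and uniformly drawn followers.

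PROPOSITION 3.1. *Let $d_v$ be the in-degree of $v$ in a fixed pattern $H$. As $N\to\infty$, uniformly over purities and over $d_v\le n_v\le\sqrt N$,*

$$P(\text{all links of }H\text{ are present})=\big(L(H)+o(1)\big)\prod_{v\in H}\frac{n_v(n_v-1)\cdots(n_v-d_v+1)}{N^{d_v}}.$$

We write $L_S(H)$ for the lift when the users in $S$ are experts and the rest are generalists. The two extremes are $L_{\rm exp}(H)$ and $L_{\rm gen}(H)$.

## 4. Analysis and inference.

*Aligned priors.* For two topics $a$ and $b$, let

$$D=\theta_a/\mu_a-\theta_b/\mu_b$$

be a user's preference for $a$ over $b$. Let $\mathcal F$ be the $\sigma$-field generated by $\theta_a+\theta_b$ and her other $K-2$ interests. We call the prior *aligned* if every pair of topics can be labeled so that $\mu_a\le\mu_b$ and

$$E[D^k\mid\mathcal F]\ge0,\qquad E[\theta_a\theta_bD^k\mid\mathcal F]\ge0\qquad\text{for all integers }k\ge0.\tag{4.1}$$

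Roughly, preferences are either symmetric or skewed toward the smaller topic.

PROPOSITION 4.1. *The following priors are aligned.*

(a) *Exchangeable priors, which are invariant under permutations of the topics.*

(b) *Independently allocated priors. These have $\theta_t=\sum_j\omega_jI\{\tau_j=t\}$, where the strengths $\omega_j\ge0$ have any joint law with a bounded positive sum, and the topics $\tau_j$ are i.i.d. from $\mu$, independently of the strengths.*

*Every aligned prior satisfies $E\pi=\mu$.*

Class (a) contains the prior of PCM [equation (3.6) of Chakrabarti (2017)] and the design used in its simulations. Class (b) contains all multinomial priors. By the stick-breaking representation of Sethuraman (1994), it also contains all Dirichlet priors.

*All patterns.* Our main result holds for any purities, and whichever other users have already specialized.

THEOREM 4.2 (Specialization raises all patterns). *If the prior is aligned, then for every pattern $H$, set $S$, and user $v$,*

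$$L_{S\cup\{v\}}(H)\ge L_S(H).$$

*In particular, $L_{\rm exp}(H)\ge L_{\rm gen}(H)$.*

For intuition, suppose $v$ has two followers in $H$. Her gain from specializing is the covariance, over her own topics, of their interests. For each pair of topics, this asks whether the two followers prefer the same one. The rest of the pattern changes the distribution of their preferences, but under (4.1) it cannot make them disagree on average.

THEOREM 4.3 (Unaffected patterns). *Let the prior be exchangeable, and suppose $P(0<\theta_a<\theta_b)>0$ for some topics $a,b$. Then $L_{\rm exp}(H)=L_{\rm gen}(H)$ iff all cycles of $H$ are directed and no two of them share a node.*

The prior of PCM has a density, so it meets this condition. Reciprocal pairs and cyclic triples are therefore blind to the incentive, while transitive triples become strictly more common.

*All priors.* Small patterns need no assumption on how profiles are distributed.

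THEOREM 4.4 (Small patterns). *Suppose attention is independent of the profile. If each connected component of $H$ has at most three nodes or at most one cycle, then $L_{\rm exp}(H)\ge L_{\rm gen}(H)$.*

This covers every triad, and every pattern with at most four links. Now let $H_4$ consist of two reciprocal pairs $z\leftrightarrow z'$ and $w\leftrightarrow w'$, joined by the link $z\to w$. It has four nodes and five links.

THEOREM 4.5 (Sharpness). *Suppose there are two topics of equal size, attention is constant, and all purities equal one. Let $X=\theta_1-\theta_2$ be the difference between a user's two interests. Then*

$$L_{\rm exp}(H_4)-L_{\rm gen}(H_4)=-\big(EX^2\cdot EX^3\big)^2.$$

*Moreover, the inequality of Theorem 4.2 holds for all $H$, $S$, and $v$ iff the prior is exchangeable.*

*Checking the incentive.* We now allow any production rule. Start from the links $1\to2$ and $1\to3$, and add either a transitive link or a reciprocal one:

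$$T=E[W_{12}W_{13}W_{23}],\qquad R=E[W_{12}W_{13}W_{21}].$$

THEOREM 4.6 (Characterization of pure experts). *Let the pairs $(\theta_v,\rho_v)$ be i.i.d., and let the purities be i.i.d. and independent of them. Suppose topics have distinct audiences, that is, $P(D\ne0)>0$ for each pair. Suppose also that either*

(i) *attention is constant, or*

(ii) *the prior is aligned and purity is constant.*

*Then $T\le R$, with equality iff almost surely every user is an expert of purity one. Under* (i), *we also have $R>1$ and*

$$\frac{T-1}{R-1}\le\frac{E\beta^2}{E\beta},$$

*with equality iff almost surely every user is an expert.*

The intuition is that user 1's topic is a draw from her own profile. So is the topic of a pure expert whom she follows. Hence, that expert looks to user 2 just like user 1 does. A generalist whom she follows is a poorer substitute for her.

To estimate the two lifts, set $B_{uv}=A_{uv}/|I_v|$ and sum over triples of distinct users:

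$$\hat T=\sum_{u,v,w}B_{uv}B_{uw}B_{vw},\qquad\hat R=\sum_{u,v,w}B_{uv}B_{uw}B_{vu}.$$

THEOREM 4.7 (Consistency). *Under the conditions of Theorem 4.6, if $\min_vn_v\to\infty$ and $\max_vn_v\le\sqrt N$, then $\hat T\to T$ and $\hat R\to R$ in probability.*

The degrees may grow arbitrarily slowly, and $K$ need not be known. For PCM with constant attention, $(\hat T-1)/(\hat R-1)$ estimates the size-biased mean purity without inferring any topic.

### 4.1. *Network properties.*

The method of Theorem 4.2 also extends reciprocity to all orders.

THEOREM 4.8 (Closure). *Let the prior be aligned. Let $z\ne w$ be users in a pattern $H$ that lacks the link $z\to w$. Let $w^*$ be a user outside $H$ with the same purity as $w$. Then, for every $S$,*

$$L_S\big(H+(z\to w)\big)\ge L_S\big(H+(z\to w^*)\big).$$

*If attention is constant, the right-hand side equals $L_S(H)$.*

Thus, per follower draw, $z$ is at least as likely to follow a member of the pattern as a stranger. Taking $H$ to be the link $w\to z$ gives reciprocity. Taking it to be a path $z\to v\to w$ gives transitivity.

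## 5. Examples.

In these examples, attention is constant, and purities equal one unless stated otherwise.

*Cycles.* Let $M_{ab}=E[\theta_a\theta_b]/\sqrt{\mu_a\mu_b}$. Consider a cycle with $\ell$ links, in which $j$ nodes have two followers each. The proof of Theorem 4.4 shows that

$$L_{\rm gen}=\operatorname{tr}M^{\ell},\qquad L_{\rm exp}=\operatorname{tr}M^{\ell-j}.\tag{5.1}$$

For a Dirichlet prior whose parameters sum to one, $M$ has eigenvalues $1,\frac12,\dots,\frac12$. Table 1 gives the resulting lifts.

TABLE 1. *Exact lifts for ten topics, under any Dirichlet prior whose parameters sum to one*

| Pattern | $(\ell,j)$ | Generalists | Experts |
|---|---|---|---|
| Reciprocal pair | (2, 0) | 3.25 | 3.25 |
| Cyclic triple | (3, 0) | 2.125 | 2.125 |
| Transitive triple | (3, 1) | 2.125 | 3.25 |
| Two users following the same two users | (4, 2) | 1.5625 | 3.25 |

Generalists give the two kinds of triple the same lift. Experts favor the transitive one, although the model has no link copying and no hierarchy.

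*When generalists win.* Let a third of the users have $\theta=(1,0)$, and the rest have $\theta=(1/4,3/4)$. Then $EX^2=1/2$ and $EX^3=1/4$, so specialization lowers the lift of $H_4$ by $1/64$. Being in a reciprocal pair tilts $z$ toward the first topic. Specialization matters to $w$ only if she has mixed interests, and then her partner $w'$ tilts toward the second topic. She must please both of them.

*Purity and breadth.* Give each user a uniformly random favorite topic $j$, with unit vector $e_j$. Generalists with $\theta=(1-\varepsilon)e_j+\varepsilon\mathbf 1/K$, where $0<\varepsilon<1$, have

$$W_{uv}=1+(1-\varepsilon)^2\big(K\,I\{j_u=j_v\}-1\big).$$

So do experts with $\theta=e_j$ and purity $(1-\varepsilon)^2$. Hence, lifts cannot always separate breadth from impurity. This is why the first part of Theorem 4.6 concerns expertise and purity jointly.

## 6. Conclusions.

The incentive behind PCM leaves expected audiences unchanged, but it is visible in the patterns that links form. Under aligned priors, specialization can only increase the lift of a pattern. Under arbitrary priors with independent attention, the comparison between whole populations holds on three nodes and can fail on four.

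One limitation is that we treat fixed patterns, to leading order, with a fixed number of topics. Another is that the check assumes that users produce, on average, in proportion to what they consume. It is not designed for citation networks, where time prevents reciprocal links. Finally, we have proved consistency of $\hat R-\hat T$, but have not derived its null distribution or applied it to data.

## SUPPLEMENTARY MATERIAL

**Supplement A: Proofs.**

For a probability vector $p$ on topics, we use the identity

$$\operatorname{Cov}_p(F,G)=\sum_{\{a,b\}}p_ap_b\big(F(a)-F(b)\big)\big(G(a)-G(b)\big).\tag{A.1}$$

Averaging over the experts' topics gives $L_S(H)=E\prod_{w\in H}\Phi_w$, where

$$\Phi_w=\sum_t\pi_{wt}\prod_{u\to w}\phi_{uw}(t)\quad(w\in S),\qquad\Phi_w=\prod_{u\to w}\sum_t\pi_{wt}\phi_{uw}(t)\quad(w\notin S).$$

PROOF OF PROPOSITION 3.1. Let $G_N$ be the event that $|N_t/N-\mu_t|\le N^{-1/4}$ for all $t$. By Hoeffding's inequality, $P(G_N^c)$ is smaller than any power of $1/N$. On $G_N$, we have $N\eta_v(u)=W_{uv}+O(N^{-1/4})$, and the $W_{uv}$ are bounded.

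Given all $(\theta_u,\rho_u)$, different producers draw independently. Let $J$ be the set of followers of $v$ in $H$, and put

$$x=n_v(n_v-1)\cdots(n_v-d_v+1)\prod_{u\in J}\eta_v(u).$$

The probability that $v$ draws all of $J$ is at most $x$, by a union bound. It is at least the probability that she draws each member exactly once, which is $x\,(1-\sum_{u\in J}\eta_v(u))^{n_v-d_v}$. On $G_N$, this equals $x(1-O(N^{-1/2}))$. Multiplying over $v$ and taking expectations completes the proof. □

PROOF OF PROPOSITION 4.1. (a) Swapping $a$ and $b$ preserves the prior, fixes $\theta_a\theta_b$ and the generators of $\mathcal F$, and negates $D$. So the moments in (4.1) vanish for odd $k$. They are clearly nonnegative for even $k$.

(b) Call a bounded random variable *positive-type* if all its moments are nonnegative. This class is closed under positive scaling, independent sums, and bounded limits.

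Take $\mu_a\le\mu_b$, and let $p=\mu_a/(\mu_a+\mu_b)\le1/2$. Condition on the strengths, on $J=\{j:\tau_j\in\{a,b\}\}$, and on the topics outside $J$. This determines the generators of $\mathcal F$, so it suffices to prove (4.1) conditionally. The variables $\xi_j=I\{\tau_j=a\}$, $j\in J$, are now i.i.d. Bernoulli$(p)$. Also, $D$ is a positive multiple of $\sum_{j\in J}\omega_j(\xi_j-p)$. Since $p(1-p)^k+(1-p)(-p)^k\ge0$, each summand is positive-type. This proves the first inequality.

For the second, write

$$\theta_a\theta_b=\sum_{i<j;\ i,j\in J}\omega_i\omega_jI\{\xi_i\ne\xi_j\}.$$

Given $\xi_i\ne\xi_j$, the variable $\omega_i(\xi_i-p)+\omega_j(\xi_j-p)$ takes two equally likely values, whose sum is $(1-2p)(\omega_i+\omega_j)\ge0$. It is therefore positive-type, and it is independent of the other summands. Hence, $E[I\{\xi_i\ne\xi_j\}D^k]\ge0$, and we sum over $i<j$.

Finally, for any aligned prior, $ED=0$ and (4.1) force $E[D\mid\mathcal F]=0$. Attention is $\mathcal F$-measurable, so $E[\pi_a/\mu_a-\pi_b/\mu_b]=E[D/s]=0$ for every pair. Thus, $E\pi=\mu$. □

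For the next lemma, fix an aligned prior and a pair $a,b$ labeled as in (4.1). Let $D_u$ and $\mathcal F_u$ refer to user $u$, and let $\mathcal F^*$ be generated by all the $\mathcal F_u$. Let $\mathcal C$ be the set of polynomials in the $D_u$ with nonnegative $\mathcal F^*$-measurable coefficients. It is closed under sums and products.

LEMMA A.1. (a) *If $F$ is a product of functions of the form $f_u$ or $\phi_{uw}$, then $F(a)-F(b)\in\mathcal C$.*

(b) *For any such $F$ and any user $w$, we have $\sum_t\pi_{wt}F(t)\in\mathcal C$. In particular, $\Phi_w\in\mathcal C$.*

(c) *If $P\in\mathcal C$ is bounded, then $EP\ge0$ and $E[\pi_{va}\pi_{vb}P]\ge0$ for every $v$. The same holds conditionally on $\mathcal F^*$ for each monomial of $P$.*

PROOF. Put $\nu=\mu_a+\mu_b$, $Y_u=(\theta_{ua}+\theta_{ub})/\nu$, $h(a)=\mu_b/\nu$, and $h(b)=-\mu_a/\nu$. For $t\in\{a,b\}$,

$$f_u(t)=Y_u+h(t)D_u.$$

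So on these two topics, $F(t)=\sum_kP_kh(t)^k$ with $P_k\in\mathcal C$. Since $\mu_a\le\mu_b$, for all $k\ge0$ we have

$$h(a)^k-h(b)^k\ge0,\qquad\mu_ah(a)^k+\mu_bh(b)^k\ge0.$$

The first inequality gives (a).

For (b), write $\pi_{wt}=\mu_tf_w(t)/s_w$, where $s_w$ is $\mathcal F^*$-measurable. The terms with $t\notin\{a,b\}$ are nonnegative and $\mathcal F^*$-measurable. The other two sum to an element of $\mathcal C$, by the second inequality applied to the expansion of $f_wF$.

For (c), the users are independent given $\mathcal F^*$, and $\pi_{va}\pi_{vb}=\theta_{va}\theta_{vb}/s_v^2$. So the conditional mean of each monomial is a nonnegative coefficient times a product of the moments in (4.1). □

We also record one explicit expansion. For a generalist $y$,

$$W_{xy}=G_{xy}+c_yD_xD_y,\qquad c_y=\frac{\beta_y\mu_a\mu_b}{\nu s_y},\tag{A.2}$$

where $G_{xy}$ is $\mathcal F^*$-measurable and $G_{xy}\ge\beta_y\nu Y_xY_y/s_y$. The cross terms vanish because $\mu_ah(a)+\mu_bh(b)=0$.

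PROOF OF THEOREM 4.2. We may assume $v\notin S$. Let $u_1,\dots,u_d$ be the followers of $v$ in $H$. If $d\le1$, nothing changes. Otherwise, write $\phi_i=\phi_{u_iv}$ and $\langle F\rangle=\sum_t\pi_{vt}F(t)$. Telescoping gives

$$\langle\phi_1\cdots\phi_d\rangle-\prod_i\langle\phi_i\rangle=\sum_{j=1}^{d-1}\operatorname{Cov}_{\pi_v}(\phi_1\cdots\phi_j,\phi_{j+1})\prod_{i>j+1}\langle\phi_i\rangle.$$

Set $F_j=\phi_1\cdots\phi_j$. By (A.1), $L_{S\cup\{v\}}(H)-L_S(H)$ is the sum, over $j$ and over pairs $\{a,b\}$, of

$$E\Big[\pi_{va}\pi_{vb}\big(F_j(a)-F_j(b)\big)\,\beta_vD_{u_{j+1}}\prod_{i>j+1}\langle\phi_i\rangle\prod_{w\ne v}\Phi_w\Big].\tag{A.3}$$

Apply Lemma A.1 to the pair $\{a,b\}$. By parts (a) and (b), every factor after $\pi_{va}\pi_{vb}$ lies in $\mathcal C$. These factors are bounded, so (A.3) is nonnegative by part (c). □

PROOF OF THEOREM 4.3. Suppose the cycles of $H$ are directed and node-disjoint. Then at most one link into any node $v$ lies on a cycle. If there is one, let it be $u_1\to v$. In (A.3), the link $u_{j+1}\to v$ is then a bridge. Let $Z$ be the side of this bridge containing $u_{j+1}$.

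The interests of users in $Z$ enter (A.3) only through $D_{u_{j+1}}\prod_{w\in Z}\Phi_w$, which involves no other users. Swapping $a$ and $b$ for everyone in $Z$ preserves the joint law and each $\Phi_w$, and negates $D_{u_{j+1}}$. So (A.3) vanishes, and $L_S(H)$ does not depend on $S$.

Now suppose the condition fails. We claim that some node $v$ has two followers $u_1,u_2$ joined by a path $\Pi$, ignoring directions, that uses no link into $v$.

- If some cycle is not directed, it has a node $v$ at which both of its links point inward. The rest of the cycle is the path.
- Otherwise, two distinct directed cycles meet. Walking backward from a common node, we reach a common node $v$ whose predecessors $u_1,u_2$ on the two cycles differ. Both can be reached from $v$ along the cycles, without using a link into $v$.

Take $\Pi$ to be simple. Consider (A.3) with $S=\varnothing$, $j=1$, and the pair $a,b$ of the hypothesis. Its integrand is $\pi_{va}\pi_{vb}\beta_v^2D_{u_1}D_{u_2}$ times the product of the factors (A.2) over the remaining links. Choose the term $c_yD_xD_y$ on the links of $\Pi$, and $G_{xy}$ on all others. The resulting term is a nonnegative multiple of $\prod_{x\in\Pi}D_x^2$. It is strictly positive when all users of $H$ have $0<\theta_a<\theta_b$, an event of positive probability.

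All other terms contribute nonnegatively, by Lemma A.1(c). Hence, $L_{\rm gen}(H)<L_{\{v\}}(H)\le L_{\rm exp}(H)$. □

PROOF OF THEOREM 4.4. *Reductions.* Expand each factor $\phi_{uv}=(1-\beta_v)+\beta_vf_u$. This writes $L_S(H)$ as a mixture of lifts of subpatterns with purity one. The weights do not depend on $S$, and the subpatterns again satisfy the hypothesis.

With purity one, independent attention multiplies a lift by $\prod_uE[s^{k_u}]$, where $k_u$ is the out-degree of $u$ in the subpattern. This factor does not depend on $S$ either. Lifts also multiply over components. So we may assume that $H$ is connected and that all purities and attentions equal one.

For independent profiles $x,y,z$, define

$$g_{xy}=\sum_t\frac{x_ty_t}{\mu_t},\qquad\kappa=\sum_t\frac{x_ty_tz_t}{\mu_t^2},\qquad Q_y=g_{xy}g_{yz},$$

and define $Q_x,Q_z$ likewise. A node $y$ with one follower $x$ has $\Phi_y=g_{xy}$. A node $y$ with two followers $x,z$ has $\Phi_y=\kappa$ as an expert, and $\Phi_y=Q_y$ as a generalist. Averaging over $z$ turns $\kappa$ into $g_{xy}$, and $g_{yz}$ into $1$.

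*At most one cycle.* Averaging over a leaf removes its link, whichever way the link points. This leaves a single node, with lift one, or a cycle with $\ell$ links.

For generalists, the lift of the cycle is the mean of a cyclic product of $\ell$ factors $g$, which is $\operatorname{tr}M^\ell$. For experts, average first over the $j$ nodes with two followers. Each is replaced by a single factor $g$ between its followers, giving $\operatorname{tr}M^{\ell-j}$. This proves (5.1). Since $0\preceq\theta\theta^{\top}\preceq\operatorname{diag}(\theta)$, the eigenvalues of $M$ lie in $[0,1]$, and the inequality follows.

*Three nodes.* For fixed $y$, the kernels $Q_y$, $g_{xz}$, $\kappa$, and

$$\kappa-Q_y=\operatorname{Cov}_{t\sim y}(x_t/\mu_t,\ z_t/\mu_t)$$

are positive semidefinite in $(x,z)$. By the Schur product theorem, so is $\kappa^r-Q_y^r=(\kappa-Q_y)\sum_{i=0}^{r-1}\kappa^iQ_y^{r-1-i}$. A positive semidefinite kernel has nonnegative mean at two i.i.d. arguments. Hence,

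$$E[\kappa^r\Psi]\ge E[Q_y^r\Psi]\tag{A.4}$$

whenever $\Psi$ is positive semidefinite in $(x,z)$ for each $y$. By symmetry, (A.4) may also be centered at $x$ or $z$.

Let $r$ be the number of nodes with two followers. For $r=0$, the lifts agree.

For $r=1$, let that node be $y$. We must compare $E[\kappa\Psi]$ with $E[Q_y\Psi]$. Up to swapping $x$ and $z$, the factor $\Psi=\Phi_x\Phi_z$ is one of

$$1,\quad g_{xz},\quad g_{xz}^2,\quad Q_y,\quad g_{xy},\quad Q_x.$$

The first four are covered by (A.4). For $\Psi=g_{xy}$, averaging over $z$ gives $Eg_{xy}^2$ on both sides. For $\Psi=Q_x$, (A.4) centered at $x$ and the Cauchy–Schwarz inequality give $E[\kappa Q_x]\ge EQ_x^2\ge E[Q_yQ_x]$.

For $r=2$, let those nodes be $x$ and $z$. If $y$ has no follower, then $E\kappa^2\ge EQ_y^2\ge E[Q_xQ_z]$. If $y$ has one follower, say $x$, the symmetry of $\kappa$ gives

$$E[\kappa^2g_{xy}]=E[\kappa^2g_{yz}]\ge E[Q_x^2g_{yz}]=E[Q_xQ_zg_{xy}].$$

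For $r=3$, (A.4) and Hölder's inequality give $E\kappa^3\ge EQ_y^3\ge E[Q_xQ_yQ_z]$. □

PROOF OF THEOREM 4.5. Label the topics $t=\pm1$. Then $\phi_{uv}(t)=1+tX_u$, $\pi_{vt}=(1+tX_v)/2$, and $EX=0$. Put $\lambda=EX^2$. A node $v$ with one follower $u$ has $\Phi_v=1+X_uX_v$. If $v$ has two followers $u,u'$, then specializing adds $(1-X_v^2)X_uX_{u'}$ to $\Phi_v$.

In $H_4$, only $w$ has two followers. So the difference of lifts is

$$E\big[X_z(1+X_zX_{z'})^2\big]\cdot E\big[(1-X_w^2)X_{w'}(1+X_wX_{w'})\big]=(\lambda EX^3)(-\lambda EX^3).$$

If the prior is exchangeable, Theorem 4.2 applies. Otherwise, the bounded variable $X$ is not symmetric, so there is a least odd $k\ge3$ with $EX^k\ne0$. Modify $H_4$ in two ways. Give $z$ a total of $k-2$ reciprocal partners. Also, add $(k-3)/2$ pairs of new nodes $p,q$, each with links $w\to p$, $w\to q$, and $p\to q$. Let $S$ contain everyone except $w$.

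Given $X_z=x$, the factors of $z$ and her partners average to

$$\psi(x)=\tfrac12\sum_{t=\pm1}(1+tx)(1+\lambda tx)^{k-2}.$$

This is an even polynomial with leading term $\lambda^{k-2}x^{k-1}$. Given $X_w=x$, each pair $p,q$ contributes $E(1+xX_p)^2=1+\lambda x^2$. The node $w$ still has just the two followers $z$ and $w'$. So her gain from specializing is

$$E[X\psi(X)]\cdot\lambda E\big[X(1-X^2)(1+\lambda X^2)^{(k-3)/2}\big].$$

All odd moments below the $k$th vanish. Hence, this equals $-\lambda^{k-1+(k-3)/2}(EX^k)^2<0$. □

PROOF OF THEOREM 4.6. Put $m_1=E\beta$ and $m_2=E\beta^2$. In both cases, $E\rho=E\pi=\mu$. Condition on the interest vectors of users 1 and 2. The pairs $(\rho_i,\beta_i)$, $i=1,2,3$, remain independent.

Let $y_i=\sum_t\rho_{3t}f_i(t)$ for $i=1,2$; its conditional mean is $s_i$. Let $c=\operatorname{Cov}_\mu(f_1,f_2)$, and let $c'$ be the conditional covariance of $y_1$ and $y_2$. The conditional means we need are

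$$E[W_{21}]=1+m_1(s_2-1)+m_1c/s_1,\qquad E[W_{13}]=1+m_1(s_1-1),$$

$$E[W_{13}W_{23}]=1+m_1(s_1+s_2-2)+m_2\big\{(s_1-1)(s_2-1)+c'\big\}.$$

Thus, $R-T=E[\bar W\Delta]$, where $\bar W=1-m_1+m_1\sum_t\pi_{2t}f_1(t)$ is the conditional mean of $W_{12}$, and

$$\Delta=(m_1^2-m_2)(s_1-1)(s_2-1)+m_1(1-m_1)c/s_1+m_1^2c-m_2c'.$$

Under (i), $s_1=s_2=1$. Under (ii), $m_2=m_1^2$. In either case,

$$\Delta=(m_1-m_2)c/s_1+m_2(c-c').$$

By the law of total covariance, $c-c'$ is the mean of $\operatorname{Cov}_{\rho_3}(f_1,f_2)$ over $\rho_3$. So (A.1) yields

$$R-T=\sum_{\{a,b\}}\Big\{(m_1-m_2)\mu_a\mu_b\,E\big[\bar WD_1D_2/s_1\big]+m_2E[\rho_a\rho_b]\,E\big[\bar WD_1D_2\big]\Big\}.\tag{A.5}$$

We claim that both expectations involving $\bar W$ are strictly positive. Under (i), both equal $m_1\sum_t(E[\theta_tD])^2/\mu_t$, since $ED=0$. This is positive because $ED^2>0$ is a linear combination of the numbers $E[\theta_tD]$. Under (ii), $\bar W$ has the form (A.2). The term with $G_{12}$ contributes zero, as $E[D\mid\mathcal F]=0$. The other term contributes a positive multiple of $D_1^2D_2^2$, which has positive mean.

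Hence, $R\ge T$, with equality iff $m_1=m_2$ and $E[\rho_a\rho_b]=0$ for all $a\ne b$. These conditions say that almost surely $\beta=1$ and $\rho$ is concentrated on one topic.

Under (i), we also have $R-1=m_1E[\bar Wc]$, which is positive by the claim. By (A.5), $T-1\le m_2E[\bar Wc]$, with equality iff every $E[\rho_a\rho_b]$ vanishes. Dividing gives the last statement. □

PROOF OF THEOREM 4.7. Let $n=\min_vn_v$. On the event $G_N$, each draw by $v$ repeats an earlier one with conditional probability at most $CN^{-1/2}$, for a constant $C$. So, for fixed $\varepsilon>0$, the chance of at least $\varepsilon n_v$ repeats is at most $2^{n_v}(CN^{-1/2})^{\varepsilon n_v}$. This is below $N^{-2}$ for large $N$, since $n\to\infty$. Thus, $\max_v\big||I_v|/n_v-1\big|\to0$ in probability. All terms of the statistics are nonnegative, so we may replace $B_{uv}$ by $A_{uv}/n_v$.

Each statistic is now a sum over copies of a connected pattern with three nodes and three links. By Proposition 3.1, its mean tends to the lift. In its second moment, node-disjoint pairs of copies contribute the square of the lift, up to $o(1)$.

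Consider pairs of copies that share $i\ge1$ nodes and $j$ links. There are $O(N^{6-i})$ of them, and each contributes $O(N^{j-6}n^{-j})$ by Proposition 3.1. The pattern has only one cycle, so $j\le i$. The total $O(N^{j-i}n^{-j})$ therefore tends to zero. Chebyshev's inequality finishes the proof. □

PROOF OF THEOREM 4.8. Write $\phi=\phi_{zw}$. Since $E\pi=\mu$, the factor of $w^*$ averages to $\sum_t\mu_t\phi(t)$. This equals one if attention is constant. The difference between the two lifts is $E[\Gamma\prod_{y\ne w}\Phi_y]$, where

$$\Gamma=\begin{cases}s_w^{-1}\operatorname{Cov}_\mu\big(f_w\prod_{u\to w}\phi_{uw},\ \phi\big),&w\in S,\\[2pt] s_w^{-1}\operatorname{Cov}_\mu(f_w,\phi)\,\Phi_w,&w\notin S.\end{cases}$$

Here the products and the factors $\Phi$ refer to $H$. Expand the covariance by (A.1). By Lemma A.1, the term for each pair of topics is a bounded element of the corresponding set $\mathcal C$, and so has nonnegative mean. □
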